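# Stabilizing the Rest of your Network? Add Two Inequalities

Claude

*Autonomous unpublished manuscript*

### A short proof of a sufficient condition for fully-actuated linear networks

**Abstract.** When one node of a linear network loses control authority over some of its actuators, their outputs also disturb the other nodes. Bouvier, Nandanoori and Ornik showed that bounded inputs can still drive these other nodes to the origin in finite time. Their theorem requires the healthy part of the network to be fully actuated, both parts to be Hurwitz, and two inequalities limiting the coupling and the undesirable inputs. We prove this theorem by adding two differential inequalities, with the same constants and no separate treatment of the critical coupling. Under the same assumptions, a second short argument brings the healthy nodes to the origin and keeps them there. Scalar examples show that neither inequality can be relaxed in terms of these constants.

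## 1 Introduction

A cyber-attack or a software fault can leave an actuator working at full strength while it ignores its controller. In a network, the resulting inputs spread through the couplings, and one would like to protect at least the nodes that are still healthy. Bouvier, Nandanoori and Ornik [1] gave a sufficient condition for doing so when the dynamics are linear and the inputs are bounded. Their Theorem 4, the only theorem of [1] not quoted from earlier work, is the subject of this paper. A journal version has appeared [2], but our numbering and comparisons refer to [1].

The proof in [1] eliminates the malfunctioning state. That state is bounded by an integral of the healthy state (Proposition 7), which leads to an integro-differential inequality. The associated second-order equation is solved in two cases and used in a comparison argument (Proposition 8 and Lemma 6). The theorem then follows from the signs of the exponents and coefficients in the solution. We know of no shorter proof in the literature.

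We keep both states and take a weighted sum of their norms. With the right weights, the malfunctioning state cancels from the bound on the derivative, and the two remaining coefficients are exactly the two conditions of the theorem. No comparison equation has to be solved.

The tools are classical. Combining Lyapunov functions of subsystems goes back to Bailey [3], and weighted sums are standard for large-scale systems [4, 5]. Our first feedback is the one used in [1], which comes from [6] and is a unit-vector law as in sliding mode control [7]. Our second argument borrows from max-type Lyapunov functions [8], funnel control [9] and prescribed-time gains [10]. What we add is the observation that these tools replace the calculations of [1].

We make two contributions, both for a fully-actuated healthy part, Hurwitz dynamics in each part, and condition (8) below.

1. We give a *short proof* of [1, Theorem 4] that uses no result of [1]. It yields an explicit bound on the reach time, valid for all undesirable inputs.
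2. We show that the healthy state can be *kept* at the origin from some time on. The definition of stabilizability in [1] does not require this property, but the state bounds stated there imply it.

We do not rederive those closed-form bounds, and we do not treat underactuated networks.

Section 2 recalls the model and states the problem. Section 3 contains the proofs, and Section 4 gives two examples. Appendix A checks that the inputs we use are admissible.

*Notation:* For a symmetric matrix $P$, we write $\lambda_{min}(P)$ and $\lambda_{max}(P)$ for its extreme eigenvalues. If $P$ is also positive definite, we write $P \succ 0$ and $\|x\|_P := \sqrt{x^\top P x}$. The boundary of a set $\mathcal U$ is $\partial\mathcal U$, and $\mathcal F(\mathcal U)$ is the set of measurable functions from $[0,+\infty)$ to $\mathcal U$. Solutions of differential equations are locally absolutely continuous and satisfy their equation almost everywhere (a.e.).

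## 2 Networks preliminaries

As in [1], let $x_N$ be the state of the malfunctioning subsystem and let $\chi$ collect the states of the $N-1$ others. The network follows

$$\dot\chi = (\hat A+\hat D)\chi + \hat B\hat u + D_{-,N}\,x_N, \tag{1}$$

$$\dot x_N = A_N x_N + B_N u_N + C_N w_N + D_{N,-}\,\chi, \tag{2}$$

with constant matrices. The controls $\hat u$, $u_N$ and the undesirable input $w_N$ take values in hypercubes $\hat{\mathcal U}$, $\mathcal U_N$ and $\mathcal W_N$, each of the form $[-1,1]^k$. The controller measures $w_N(t)$ in real time.

**Definition 1** ([1, Definition 5]). System (1) is *resiliently stabilizable* if, given any initial state $(\chi(0),x_N(0))$ and any $w_N\in\mathcal F(\mathcal W_N)$, one can find $T\ge0$, $\hat u\in\mathcal F(\hat{\mathcal U})$ and $u_N\in\mathcal F(\mathcal U_N)$ for which (1)–(2) has a unique solution and $\chi(T)=0$.

Throughout, $\hat A+\hat D$ and $A_N$ are Hurwitz. Fix any $\hat P,\hat Q,P_N,Q_N\succ0$ with

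$$(\hat A+\hat D)^\top\hat P+\hat P(\hat A+\hat D)=-\hat Q,\qquad A_N^\top P_N+P_NA_N=-Q_N.$$

The constants of [1] are the decay rates, the coupling gains and the input magnitudes:

$$\alpha:=\frac{\lambda_{min}(\hat Q)}{2\lambda_{max}(\hat P)},\qquad \alpha_N:=\frac{\lambda_{min}(Q_N)}{2\lambda_{max}(P_N)},$$

$$\gamma:=\sqrt{\frac{\lambda_{max}(D_{-,N}^\top\hat PD_{-,N})}{\lambda_{min}(P_N)}},\qquad \gamma_N:=\sqrt{\frac{\lambda_{max}(D_{N,-}^\top P_ND_{N,-})}{\lambda_{min}(\hat P)}},$$

$$b:=\min_{\hat u\in\partial\hat{\mathcal U}}\|\hat B\hat u\|_{\hat P},\qquad z:=\max_{w_N\in\mathcal W_N}\ \min_{u_N\in\mathcal U_N}\|B_Nu_N+C_Nw_N\|_{P_N}.$$

The last two are denoted $b_{min}^{\hat P}$ and $z_{max}^{P_N}$ in [1]. Set $y:=\|\chi\|_{\hat P}$ and $y_N:=\|x_N\|_{P_N}$. Bounding each quadratic form by its extreme eigenvalues gives

$$\chi^\top\hat P(\hat A+\hat D)\chi=-\tfrac12\chi^\top\hat Q\chi\le-\alpha y^2,\qquad \|D_{-,N}\,x_N\|_{\hat P}\le\gamma y_N, \tag{3}$$

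$$x_N^\top P_NA_Nx_N=-\tfrac12x_N^\top Q_Nx_N\le-\alpha_Ny_N^2,\qquad \|D_{N,-}\,\chi\|_{P_N}\le\gamma_Ny. \tag{4}$$

**Problem 1.** When $\hat B$ has full row rank, which conditions on these six constants guarantee that system (1) is resiliently stabilizable?

## 3 Stabilizability of fully-actuated networks

The malfunctioning subsystem will always use $u_N=\kappa(w_N)$, where $\kappa$ is the continuous map of Lemma 2 in Appendix A. This ensures $\|B_Nu_N+C_Nw_N\|_{P_N}\le z$. To steer the healthy subsystems, we use a feedback of the form

$$\hat B\hat u(t)=-\,b\,\frac{\chi(t)}{r(t)},\qquad r(t)>0. \tag{5}$$

By Lemma 1, when $\hat B$ has full row rank and $b>0$, this determines $\hat u(t)$, which is admissible as long as $y(t)\le r(t)$.

**Proposition 1.** Along any solution of (1)–(2) with $u_N=\kappa(w_N)$ and feedback (5), we have a.e.

$$\dot y\le-\alpha y+\gamma y_N-b\,y/r, \tag{6}$$

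$$\dot y_N\le\gamma_Ny-\alpha_Ny_N+z. \tag{7}$$

Inequality (7) also holds for any other choice of $\hat u$.

*Proof.* Norms are Lipschitz, so $y$ and $y_N$ are locally absolutely continuous. Consider an interior time at which both are differentiable and (1)–(2) hold. If $y>0$, then $\dot y=\chi^\top\hat P\dot\chi/y$, and (6) follows from (3) and the Cauchy–Schwarz inequality. If $y=0$, then $y$ is at a minimum, so $\dot y=0$, while the right side of (6) is nonnegative. The same two cases for $y_N$ give (7) from (4). ∎

### 3.1 Reaching the origin

We now prove the theorem of [1] that answers Problem 1.

**Theorem 1.** Assume that $\hat A+\hat D$ and $A_N$ are Hurwitz, that $\hat B$ has full row rank, and that

$$\gamma\gamma_N\le\alpha\alpha_N\qquad\text{and}\qquad \delta:=\alpha_Nb-\gamma z>0. \tag{8}$$

Then system (1) is resiliently stabilizable. For every $w_N$, the origin is reached at a time

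$$T\le\frac{\alpha_N\|\chi(0)\|_{\hat P}+\gamma\|x_N(0)\|_{P_N}}{\delta}. \tag{9}$$

*Proof.* Note that (8) forces $b>0$. If $\chi(0)=0$, take $T=0$. Otherwise, apply the admissible feedback (5) with $r=y$. On the open set $\{\chi\ne0\}$, the closed loop is a smooth vector field plus a bounded measurable function of time. It therefore has a unique maximal solution in this set, defined on some interval $[0,T)$ [11, Appendix C].

Let $V:=\alpha_Ny+\gamma y_N$. Adding $\alpha_N$ times (6) to $\gamma$ times (7) cancels $y_N$ and leaves

$$\dot V\le-(\alpha\alpha_N-\gamma\gamma_N)\,y-(\alpha_Nb-\gamma z)\le-\delta\qquad\text{a.e. on }[0,T).$$

Since $V\ge0$, we obtain $T\le V(0)/\delta$, which is (9).

Extend the signal $\hat u$ by zero on $[T,+\infty)$. With these bounded inputs, the linear system (1)–(2) has a unique solution on $[0,+\infty)$, which extends the one above. If $\chi(T)$ were nonzero, the closed-loop solution could be continued past $T$, contradicting its maximality. Hence $\chi(T)=0$. ∎

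Each condition in (8) has one role. The first prevents the couplings from increasing $V$ faster than the two subsystems dissipate it. The second makes the control remove more from $V$ than the undesirable input can add. The statement in [1] also assumes $C_N\mathcal W_N\nsubseteq B_N\mathcal U_N$, which the proof does not need.

**Remark 1.** If $\gamma\gamma_N<\alpha\alpha_N$, a change of weight shows that $T$ grows at most logarithmically with the initial state. Choose $\theta$ with $\max\{\gamma\gamma_N/\alpha,\ \gamma z/b\}<\theta<\alpha_N$, and set

$$V_\theta:=\theta y+\gamma y_N,\qquad \delta_\theta:=\theta b-\gamma z>0,\qquad \mu:=\min\{\alpha-\gamma\gamma_N/\theta,\ \alpha_N-\theta\}>0.$$

The same addition gives $\dot V_\theta\le-\mu V_\theta-\delta_\theta$. Thus $e^{\mu t}(\mu V_\theta+\delta_\theta)$ is nonincreasing, and $T\le\mu^{-1}\ln\big(1+\mu V_\theta(0)/\delta_\theta\big)$.

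### 3.2 Remaining at the origin

The proof of [1, Theorem 4] is now complete. However, when $\chi$ first reaches the origin, $x_N$ may still be too large for $\hat u$ to cancel its effect. To keep $\chi$ at the origin, we slow its approach by letting $r$ decrease linearly in time. The argument below does not use Theorem 1, so it also gives a second proof of resilient stabilizability.

**Proposition 2.** Under the assumptions of Theorem 1, let $\eta^*:=\delta/(\alpha+\alpha_N)$ and take any

$$T>\frac1{\eta^*}\max\Big\{y(0),\ \frac\gamma\alpha\,y_N(0)\Big\}.$$

Then there is a control law, depending only on the time, the current state and $w_N(t)$, which for every $w_N\in\mathcal F(\mathcal W_N)$ is admissible and gives $\chi(t)=0$ for all $t\ge T$.

*Proof.* Set $c:=b-\eta^*$. Then $\alpha_Nc-\gamma z=\alpha\eta^*$, so $0<c<b$. Let $r(t):=\eta(T-t)$, with $\eta\in(0,\eta^*)$ close enough to $\eta^*$ that

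$$y<r\qquad\text{and}\qquad\gamma y_N<\alpha r+c \tag{10}$$

hold at $t=0$. Apply (5) on $[0,T)$. The closed loop is linear, so it has a unique solution on this interval.

Suppose that (10) first fails at some time $s<T$. At $s$, both inequalities hold weakly and at least one is an equality.

- If $y=r$ at $s$, the right side of (6) is at most $c-b=-\eta^*<\dot r$.
- If $\gamma y_N=\alpha r+c$ at $s$, then $\gamma$ times the right side of (7) is at most $(\gamma\gamma_N-\alpha\alpha_N)r-\alpha_Nc+\gamma z\le-\alpha\eta^*<\alpha\dot r$.

These right sides are continuous in time. The corresponding gap, $r-y$ or $\alpha r+c-\gamma y_N$, is therefore increasing just before $s$. This is impossible, since the gap is positive before $s$ and zero at $s$.

Hence (10) holds on $[0,T)$ and the control is admissible there. As the inputs are bounded, the state extends continuously to $T$, with $\chi(T)=0$ and $\gamma y_N(T)\le c$.

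For $t\ge T$, apply $\hat B\hat u=-D_{-,N}\,x_N$. Then (1) becomes $\dot\chi=(\hat A+\hat D)\chi$, so $\chi$ remains zero. By (7), we have $\gamma\dot y_N\le-\alpha_Nc+\gamma z<0$ at almost every time when $\gamma y_N\ge c$, so $\gamma y_N$ never exceeds $c$. Thus $\|D_{-,N}\,x_N\|_{\hat P}\le c<b$, and this control is admissible by Lemma 1. ∎

## 4 Examples

### 4.1 Fully actuated 3-component network

The first example of [1, Section 5] has

$$\hat A+\hat D=\begin{pmatrix}-1&0.3\\0.3&-1\end{pmatrix},\qquad\hat B=2I_2,\qquad D_{-,N}=D_{N,-}^\top=\begin{pmatrix}0.3\\0.3\end{pmatrix},$$

with $A_N=-1$, $B_N=1$, $C_N=2$, $\chi(0)=(1,1)$ and $x_N(0)=0$. The choice $\hat P=I_2$ and $P_N=1$ gives

$$\alpha=0.7,\qquad\alpha_N=1,\qquad\gamma=\gamma_N=0.3\sqrt2,\qquad b=2,\qquad z=1.$$

Condition (8) holds. For every undesirable input, Theorem 1 brings $\chi$ to the origin by time $\sqrt2/(2-0.3\sqrt2)<0.9$. The control of Proposition 2 can keep it there from time $1.53$ on.

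### 4.2 Scalar 2-component network

No condition weaker than (8) can be stated in terms of positive values of the six constants alone. Given any six positive values, consider

$$\dot\chi=-\alpha\chi+b\hat u+\gamma x_N,\qquad\dot x_N=-\alpha_Nx_N+zw_N+\gamma_N\chi.$$

With $\hat P=P_N=1$, this network has exactly the given constants.

If (8) fails, there is some $\chi^*\ge0$ with $(\gamma\gamma_N-\alpha\alpha_N)\chi^*\ge\delta$: take $\chi^*=0$ if $\delta\le0$, and $\chi^*$ large otherwise. Let $w_N\equiv1$ and $\xi:=\big(\chi-\chi^*,\ x_N-(\alpha\chi^*+b)/\gamma\big)$. Then

$$\dot\xi=\begin{pmatrix}-\alpha&\gamma\\\gamma_N&-\alpha_N\end{pmatrix}\xi+\begin{pmatrix}b(1+\hat u)\\\big((\gamma\gamma_N-\alpha\alpha_N)\chi^*-\delta\big)/\gamma\end{pmatrix}.$$

The forcing term is nonnegative for every admissible $\hat u$. The matrix has nonnegative off-diagonal entries, so its exponential is entrywise nonnegative for $t\ge0$. Starting from $\xi(0)=(1,0)$, both components of $\xi$ therefore stay nonnegative, and $\dot\xi_1\ge-\alpha\xi_1$. Hence $\chi(t)\ge e^{-\alpha t}>0$ for all $t$, and the system is not resiliently stabilizable.

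## 5 Conclusion

The resilient stabilizability theorem of [1] follows from the decrease of one function, $\alpha_N\|\chi\|_{\hat P}+\gamma\|x_N\|_{P_N}$. Under the same assumptions, the two inequalities behind this decrease also show that the healthy state can be held at the origin.

Condition (8) is exact for the scalar networks of Section 4.2, but it remains only sufficient in general. Our proofs also rely on full actuation to apply (5). A natural question for future work is whether a similarly short argument gives finite-time stabilization for some underactuated networks.

## A Supporting lemmata

The first lemma is the scaling argument from the proof of [6, Proposition 3].

**Lemma 1.** If $\hat B$ has full row rank and $b>0$, then $\hat B$ is invertible, and $\hat B^{-1}v\in\hat{\mathcal U}$ whenever $\|v\|_{\hat P}\le b$.

*Proof.* The set $\partial\hat{\mathcal U}$ is the unit sphere of $\|\cdot\|_\infty$, so $\|\hat Bu\|_{\hat P}\ge b\|u\|_\infty$ for all $u$. Thus $\hat B$ is injective as well as surjective, and $\|\hat B^{-1}v\|_\infty\le\|v\|_{\hat P}/b$. ∎

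The second lemma makes $u_N$ measurable whenever $w_N$ is. It interpolates between vertices, a standard device in constrained control [12].

**Lemma 2.** There is a continuous map $\kappa:\mathcal W_N\to\mathcal U_N$ with $\|B_N\kappa(w)+C_Nw\|_{P_N}\le z$ for all $w\in\mathcal W_N$.

*Proof.* For each vertex $v$ of $\mathcal W_N$, choose $u_v\in\mathcal U_N$ with $\|B_Nu_v+C_Nv\|_{P_N}\le z$. The weights $\pi_v(w):=\prod_i\frac{1+v_iw_i}2$ are nonnegative, sum to $1$, and satisfy $\sum_v\pi_v(w)\,v=w$. By convexity of $\mathcal U_N$ and of the norm, $\kappa(w):=\sum_v\pi_v(w)\,u_v$ has the required properties. ∎
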